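# Policy Optimization with Signed Sample Reuse

Claude

*Autonomous unpublished manuscript*

## Abstract

Policy optimization methods can reuse data by averaging surrogate objectives over past policies. With nonnegative weights, the error of this average can grow as the policy moves, so old samples must be replaced at a steady rate. We show that weights of both signs remove this limitation when the environment has low rank. In an environment of rank $D$, we store $\tilde O(D)$ policies and evaluate any $K$ adaptively chosen policies to average error $\epsilon$, at a sample cost that is polylogarithmic in $K$. The method uses only one-step probability ratios. It needs no features, value function class, model class, state coverage assumption, or trust region. As a consequence, we find an $\epsilon$-stationary policy in any smooth class with $P$ parameters from $\tilde O(D^2(D+P)/\epsilon^2)$ rollouts, up to factors polynomial in the horizon and the number of actions. Earlier guarantees for this setting scale as $\epsilon^{-3}$, or exponentially in the horizon or the rank. We also prove that the rate $\epsilon^{-2}$ is optimal, and that nonnegative weights can require exponentially many stored policies.

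## 1 Introduction

A policy is usually trained through thousands of small updates. On-policy methods such as Proximal Policy Optimization (PPO) [22] collect a new batch of data for each one, so their sample cost is proportional to the number of updates.

Queeney, Paschalidis, and Cassandras [20] showed that old batches can be reused without giving up the policy improvement bound behind PPO. Their algorithm, GePPO, averages surrogate objectives over recent policies and pays a penalty for the distance to each of them. With uniform weights, this increases the distance that the policy can travel per sample by a factor of less than two. Samples still expire as the policy moves on. We ask whether a fixed amount of data can instead support almost any number of updates.

Our starting point is that the weights do not have to form a probability distribution. A sequence of vectors in $D$ dimensions can move far from the convex hull of its past exponentially many times, but it can leave the affine hull only $D$ times. To use this observation, we must find suitable weights without a representation of the environment, and notice when none exist. Our contributions are as follows:

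1. We select signed weights for past state distributions and past advantage functions by solving a zero-sum game on the matrix of surrogate objectives.
2. We prove that this evaluates any adaptive sequence of $K$ policies in a low-rank environment at a cost polylogarithmic in $K$ (Theorem 2).
3. We obtain a polynomial-time algorithm that finds an $\epsilon$-stationary policy at the rate $\tilde O(\epsilon^{-2})$, with every iterate improving on the initial policy (Theorem 3). We also give a global guarantee against policies spanned by the data (Theorem 4).
4. We show that negative weights are necessary for this approach, and that no algorithm can improve the dependence on $\epsilon$ (Theorems 5 and 6).

## 2 Related work

**Policy improvement with sample reuse.** The bound of Queeney et al. [20] extends on-policy guarantees [2, 14] to a mixture of past policies. Later work applied it to other algorithms [21] and studied other importance weighting schemes [18]. These bounds use nonnegative weights and penalize the distance to past policies.

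**Sample complexity of policy optimization.** Variance reduction attains $\|\nabla J\|\le\epsilon$ with $O(\epsilon^{-3})$ trajectories [19, 27], and gives the same rate for conservative policy iteration [4]. Montenegro et al. [17] reach $\tilde O(\epsilon^{-2})$ by reusing all trajectories. They assume a uniform bound on the variance of trajectory-level importance weights, which can be exponential in the horizon even with a single state.

**Low-rank environments.** Polynomial guarantees for global optimality are known when the learner is given the features, or a class containing the true features or value function [3, 10, 12, 13, 26]. With only a policy class, Sekhari et al. [23] obtained the rate $\epsilon^{-2}$ with a factor exponential in the rank. They proved that such a factor is unavoidable for global optimality. To our knowledge, Theorem 3 is the first $\tilde O(\epsilon^{-2})$ stationarity guarantee in this setting that is polynomial in both horizon and rank.

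**Origins of our techniques.** Theorem 1 is a form of the doubly robust identity in off-policy evaluation [25]. Lemma 2 follows the minimax argument of Jiang and Huang [11]. Those works take classes of value functions and density ratios as input, whereas we build both classes from past policies and access them through rollouts.

Growing a basis of rows and columns from counterexamples comes from automata learning [5], and has been used to learn low-rank language models from queries [8, 16]. Huang et al. [10] use signed combinations of state distributions for exploration with density features. We also use the elliptical potential argument [1], label-efficient prediction [9], Levin's strategy of testing at several precisions (see [7]), and simultaneous perturbation [24].

## 3 Preliminaries

**Reinforcement learning framework.** Let $(\mathcal S,\mathcal A,p,r,\rho_0,\gamma)$ be a discounted Markov decision process (MDP). Rewards lie in $[0,1]$ and have mean $r(s,a)$. The effective horizon is $H=1/(1-\gamma)$. We multiply all values by $1-\gamma$, so the return $J(\pi)$ and the value functions $V^\pi,Q^\pi$ lie in $[0,1]$.

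We write $A^\pi=Q^\pi-V^\pi$ for the advantage function, $d^\pi$ for the normalized discounted visitation distribution, and $f(s,\pi)=\mathbb E_{a\sim\pi(\cdot\mid s)}[f(s,a)]$. A *rollout* is an episode started from $\rho_0$. Our rollouts have expected length at most $2H$. The notation $\tilde O$ hides polylogarithmic factors in all parameters, including $K$ and $1/\delta$.

**Policy class.** We consider a class $\Pi$ and a known base policy $\beta$ such that $\pi(a\mid s)\le C\beta(a\mid s)$ for all $\pi\in\Pi$. For finite action spaces, the uniform policy gives $C=|\mathcal A|$. Let $\mathcal N(\zeta)$ be the size of the smallest $\zeta$-net of $\Pi$ in the distance $\sup_{s,a}|\pi(a\mid s)-\pi'(a\mid s)|/\beta(a\mid s)$. In particular, $\mathcal N(\zeta)\le|\Pi|$.

**Surrogate objectives.** The surrogate for $J(\pi)$ that takes its states from $\mu$ and its advantages from $\mu'$ is

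$$L(\mu,\mu';\pi)=J(\mu')+H\,\mathbb E_{s\sim d^\mu}\big[A^{\mu'}(s,\pi)\big].\tag{1}$$

It satisfies $|L|\le 2H$, and it is exact in two cases.

**Lemma 1** (Kakade and Langford [14]). *For all policies, $L(\pi,\mu';\pi)=J(\pi)$ and $L(\mu,\pi;\pi)=J(\pi)$.*

The first equality is the performance difference lemma. The second holds because $A^\pi(s,\pi)=0$.

Given a *buffer* of policies $\mu_1,\dots,\mu_M$, let $L(\pi)$ be the matrix with entries $L_{ij}(\pi)=L(\mu_i,\mu_j;\pi)$. For a current policy $\mu_M$ and a probability vector $\nu$, the bound of [20] reads

$$J(\pi)\ge\sum_i\nu_iL_{iM}(\pi)-2\gamma H^2\sup_s|A^{\mu_M}(s,\pi)|\sum_i\nu_i\,\mathbb E_{s\sim d^{\mu_i}}\big[\operatorname{TV}(\pi,\mu_i)(s)\big].\tag{2}$$

## 4 Signed policy improvement bound

The bound (2) takes a convex combination of the entries in one column of $L(\pi)$. We use the whole matrix and allow negative weights.

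**Theorem 1** (Signed Policy Improvement Bound). *Let $\nu,\omega\in\mathbb R^M$ each sum to one. For every policy $\pi$,*

$$\big|J(\pi)-\nu^\top L(\pi)\,\omega\big|\le H\,\Big\|d^\pi-\sum_i\nu_id^{\mu_i}\Big\|_1\,\sup_s\Big|\sum_j\omega_jA^{\mu_j}(s,\pi)\Big|.$$

*Proof.* By Lemma 1, $L_{ij}(\pi)-J(\pi)=H\int A^{\mu_j}(s,\pi)\,(d^{\mu_i}-d^\pi)(\mathrm ds)$. Multiply by $\nu_i\omega_j$, sum over $i$ and $j$, and apply Hölder's inequality. ∎

We recover (2) by taking $\nu\ge0$, placing all of $\omega$ on $\mu_M$, and using $\|d^\pi-d^\mu\|_1\le2\gamma H\,\mathbb E_{d^\mu}[\operatorname{TV}(\pi,\mu)]$ from [2].

The new penalty vanishes if $d^\pi=\sum_i\nu_id^{\mu_i}$. By the Bellman equation, it also vanishes if $V^\pi=\sum_j\omega_jV^{\mu_j}$. Neither condition requires $\pi$ to be close to a stored policy.

## 5 Weighting mechanism

**Choosing the weights.** We cannot solve for $\nu$ or $\omega$ directly, since we have no representation of $d^\pi$ or $V^\pi$. However, a correct $\nu$ gives the answer $J(\pi)$ against every $\omega$, and a correct $\omega$ gives it against every $\nu$. Correct weights therefore form a saddle point.

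**Definition 1** (Signed Weighting Mechanism). Let $\mathcal W=\{\nu\in\mathbb R^M:\sum_i\nu_i=1,\ \|\nu\|_2\le2\}$. For an $M\times M$ matrix $X$, define

$$\operatorname{val}(X)=\max_{\nu\in\mathcal W}\min_{\omega\in\mathcal W}\nu^\top X\omega.$$

A policy $\pi$ is *$\eta$-spanned* by the buffer if there exist $\nu,\omega\in\mathcal W$ with

$$\|L(\pi)^\top\nu-J(\pi)\mathbf 1\|_2\le\eta,\qquad\|L(\pi)\,\omega-J(\pi)\mathbf 1\|_2\le\eta.$$

Computing $\operatorname{val}$ is a second-order cone program. By Lemma 1, every stored policy is $0$-spanned.

**Lemma 2.** *If $\pi$ is $\eta$-spanned and $\|X-L(\pi)\|_{\mathrm{op}}\le\eta$, then $|\operatorname{val}(X)-J(\pi)|\le6\eta$.*

*Proof.* Let $\nu^*,\omega^*$ be as in Definition 1. For all $\nu,\omega\in\mathcal W$, we have $\nu^{*\top}L(\pi)\omega\ge J(\pi)-2\eta$ and $\nu^\top L(\pi)\omega^*\le J(\pi)+2\eta$. Replacing $L(\pi)$ by $X$ changes every payoff by at most $4\eta$. ∎

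No matrix is inverted, so no condition number enters this bound.

**Connection to rank.** The following quantity controls how often a new policy can fail to be spanned.

**Definition 2** (Rank). For $\mu\in\Pi$, define two functions on $\Pi\times\Pi$ by

$$x_\mu(\mu',\pi)=L(\mu,\mu';\pi),\qquad y_\mu(\mu',\pi)=L(\mu',\mu;\pi).$$

The class $\Pi$ has *rank at most $D$ at precision $\lambda$* if each of the families $\{x_\mu\}$ and $\{y_\mu\}$ lies within sup-norm distance $\lambda$ of a linear space of bounded functions of dimension at most $D$.

**Lemma 3.** *Let $T^\pi Q(s,a)=(1-\gamma)r(s,a)+\gamma\,\mathbb E_{s'\sim p(\cdot\mid s,a)}[Q(s',\pi)]$.*

*(a) If an $\ell$-dimensional space contains $Q^\mu$ and $T^\pi Q^\mu$ for all $\mu,\pi\in\Pi$, then $\Pi$ has rank at most $\ell+1$ at precision zero.*

*(b) If $p(\cdot\mid s,a)=\sum_{i=1}^\ell\phi_i(s,a)\psi_i(\cdot)$ for finite signed measures $\psi_i$, then the class of all policies has rank at most $\ell+2$ at precision zero.*

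*(c) In every MDP, the statewise mixtures of $\ell+1$ fixed policies have rank at most $\binom{T+\ell}{\ell}$ at precision $\lambda\in(0,1]$, where $T=\lceil H\log(2H/\lambda)\rceil$.*

*Proof.* See the Appendix. ∎

Part (a) covers MDPs in which all policies, including nonstationary ones, have linear action-value functions. Part (b) covers low-rank MDPs and block MDPs. It also covers partially observed problems with $\ell$ hidden states and policies that act on the current observation, without any observability assumption. Our algorithm is never told the features or the hidden states.

**Lemma 4.** *Fix $D\ge1$ and $\eta\in(0,1]$. Let $m=O(D\log(2DH/\eta))$ be the least positive integer satisfying*

$$m>D+2(D+1)\log_2\!\big(1+640\,m^2H^4/\eta^2\big).\tag{3}$$

*Suppose that $\Pi$ has rank at most $D$ at precision $\eta/(6m)$. In any sequence of at most $m$ policies from $\Pi$, fewer than $m-D$ fail to be $\eta$-spanned by their predecessors.*

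*Proof.* Every such policy doubles one of two determinants. See the Appendix. ∎

## 6 Algorithm

To sample the entry $(i,j)$, draw independent times $t,t'$ with $\mathbb P(t=k)=\mathbb P(t'=k)=(1-\gamma)\gamma^k$ for $k\ge0$. Follow $\mu_i$ until time $t$, reaching a state $s$. Take $a\sim\beta(\cdot\mid s)$, then follow $\mu_j$ and record the reward $Y$ at time $t+t'$. In a separate rollout of $\mu_j$, record the reward $Y'$ at a time drawn from the same distribution. For every $\pi\in\Pi$,

$$Y'+H\,\frac{\pi(a\mid s)-\mu_j(a\mid s)}{\beta(a\mid s)}\,Y\tag{4}$$

is an unbiased estimate of $L_{ij}(\pi)$. We collect $n$ samples for each entry once, and keep them for the rest of training. Let $\widehat L(\pi)$ be the matrix of sample averages. Our estimate $\widehat J(\pi)$ is $\operatorname{val}(\widehat L(\pi))$, computed deterministically to within $2\eta$ and clipped to $[0,1]$.

The stored data may not reveal whether a policy is spanned. We therefore *audit* some estimates with fresh rollouts, at a random tolerance. Large errors are cheap to detect and are caught quickly, while small errors are allowed to persist for longer. The user may also *flag* a query to force an accurate audit.

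For accuracy $\epsilon\in(0,1]$ and failure probability $\delta\in(0,1)$, set $\eta=\epsilon/64$, take $m$ from (3), and let

$$\mathcal N=\mathcal N\Big(\frac{\eta}{4mH}\Big),\qquad n=\Big\lceil\frac{208\,CH^2}{\eta^2}\log\frac{3\cdot81^m\mathcal N}{\delta}\Big\rceil,\qquad\tau_k=\frac{\epsilon k}{4(m+\log(3/\delta))}.$$

> **Algorithm 1: Signed Sample Reuse**
>
> **Input:** $D,\epsilon,\delta,K$, and between $1$ and $D$ seed policies from $\Pi$.
>
> Store the seeds and sample their matrix entries.
>
> **For** $k=1,\dots,K$:
>
> 1. Receive a query $\pi_k\in\Pi$ and compute $\widehat J(\pi_k)$.
> 2. If the query is flagged, set $t_k=\epsilon/2$. Otherwise, draw $U_k$ uniformly from $[0,1]$ and set $t_k=\max\{\epsilon/2,\tau_kU_k\}$.
> 3. If $t_k<1$, estimate $J(\pi_k)$ from $\lceil8t_k^{-2}\log(6K/\delta)\rceil$ fresh rollouts. If this estimate differs from $\widehat J(\pi_k)$ by more than $t_k/2$ and $M<m$, store $\pi_k$ and sample the new row and column.
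> 4. Report $\widehat J_k=\widehat J(\pi_k)$, computed with the current buffer.

## 7 Sample efficiency analysis

**Evaluating a sequence of policies.** Our main result allows each query to depend arbitrarily on the past. It places no restriction on the distance between consecutive queries.

**Theorem 2.** *Suppose that $\Pi$ has rank at most $D$ at precision $\eta/(6m)$. With probability at least $1-\delta$, Algorithm 1 satisfies*

$$\frac1k\sum_{i=1}^k\big|\widehat J_i-J(\pi_i)\big|\le\epsilon\qquad\text{for every }k\le K,$$

*and answers every flagged query to within $\epsilon/2$. It stores at most $m=\tilde O(D)$ policies. Its expected number of rollouts is*

$$\tilde O\!\left(\frac{CH^2D^2(D+\log\mathcal N)}{\epsilon^2}\right),$$

*plus $\tilde O(\epsilon^{-2})$ for each flagged query.*

*Proof.* See the Appendix. ∎

Evaluating every query with fresh data takes on the order of $K/\epsilon^2$ rollouts. For fixed rank and policy class, the gain from reuse therefore grows almost linearly with the length of training.

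**Finding a stationary policy.** Consider policies $\pi_\theta\le C\beta$, $\theta\in\mathbb R^P$, that satisfy the usual smoothness conditions, normalized as

$$\|\nabla\log\pi_\theta(a\mid s)\|_2\le1,\qquad\|\nabla^2\log\pi_\theta(a\mid s)\|_{\mathrm{op}}\le1.\tag{5}$$

Write $J(\theta)=J(\pi_\theta)$. Since additional queries cost almost no samples, we can estimate directional derivatives by finite differences and take many small steps.

**Theorem 3.** *Suppose that (5) holds and that the class of all policies has rank at most $D$ at precision zero. For any $\theta_0$ and $\epsilon,\delta\in(0,1)$, there is an algorithm that uses*

$$\tilde O\!\left(\frac{CH^3D^2(D+P)}{\epsilon^2}\right)$$

*rollouts in expectation and, with probability at least $1-\delta$, stops at a parameter $\theta$ with $\|\nabla J(\theta)\|_2\le\epsilon$. On the same event, all of its iterates satisfy*

$$J(\theta_k)\ge J(\theta_0)+\frac{k\epsilon^2}{256HP}.$$

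*For finite action spaces, its expected running time is polynomial, given routines that evaluate $\pi_\theta$ and its gradient.*

*Proof.* The return is analytic along lines in policy space, so a derivative can be recovered from logarithmically many values. We obtain these values from Algorithm 1. See the Appendix. ∎

**Competing with spanned policies.** The same mechanism gives a global guarantee if we can maximize $\widehat J$ over $\Pi$.

**Theorem 4.** *Under the assumptions and with the rollout bound of Theorem 2, one can find $\widehat\pi\in\Pi$ such that the following holds with probability at least $1-\delta$. For every $\pi\in\Pi$ and all weights $\nu\in\mathcal W$ on the seed policies,*

$$J(\widehat\pi)\ge J(\pi)-\epsilon-2H\sqrt m\,\Big\|d^\pi-\sum_i\nu_id^{\mu_i}\Big\|_1.$$

*Proof.* See the Appendix. ∎

The class $\Pi$ need not contain an optimal policy or be closed under policy improvement. In contrast, a single reset distribution with good coverage does not suffice for sample-efficient learning of an arbitrary policy class [15].

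## 8 Limits of sample reuse

**Negative weights are necessary.** The next result holds even if all surrogates are known exactly and the weights are chosen with full knowledge of the MDP.

**Theorem 5.** *For every positive multiple $\ell$ of $16$, there is an MDP with $\ell+3$ states and $H=2$, and a class with $C=16$ and $e^{\ell/256}\le|\Pi|\le2^\ell$, with the following property. For every buffer from $\Pi$, every $\pi\in\Pi$ outside the buffer, and all probability vectors $\nu,\omega$,*

$$\nu^\top L(\pi)\,\omega\le J(\pi)-\tfrac18.$$

*Proof.* See the Appendix. ∎

To evaluate each of these policies once with average error $1/16$, an estimator of this form must store at least half of them. Algorithm 1 stores $\tilde O(\ell)$.

**Dependence on accuracy and rank.** The following bounds apply to every algorithm that succeeds with probability at least $7/8$.

**Theorem 6.** *Let $\epsilon\le1/100$.*

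*(a) For every integer $h\ge1$, there is a class of $4^h$ policies with $C=2$, and a family of MDPs with $H=2h+2$ in which it has rank at most $D=6\cdot2^h$ at precision zero. Evaluating each policy once with average error $\epsilon$ requires $\Omega(D^2/\epsilon^2)$ expected rollouts on some MDP in this family.*

*(b) Finding an $\epsilon$-stationary point under the assumptions of Theorem 3 requires $\Omega(\epsilon^{-2})$ expected transitions, even with one state, four actions, and $P=1$.*

*Proof.* See the Appendix. ∎

In part (a), $H$ and $\log|\Pi|$ are logarithmic in $D$. Theorem 2 is therefore optimal on these instances up to a factor of $\tilde O(D)$.

## 9 Conclusion

The constant-factor gain from mixing past policies is not the limit of sample reuse. In a low-rank environment, signed weights make the cost of evaluation nearly independent of the number of updates. They also give the optimal dependence on $\epsilon$ for finding stationary policies, without learning a representation.

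Several limitations remain. The algorithm needs an upper bound on the rank, and Theorem 3 improves on the rate $\epsilon^{-3}$ only when $\epsilon$ is small relative to the other parameters. Its improvement guarantee is cumulative, so a single update may lower the return. The guarantee also does not cover the policies used to collect data, which include switches between stored policies. Theorem 4 is purely statistical, since maximizing $\widehat J$ may be computationally hard. Finally, we have not closed the gap between $D^2$ and $D^3$, and we have not tested the method experimentally.

# Appendix

## A Proofs

### A.1 Proof of Lemma 3

(a) We have $(T^\pi Q^{\mu'}-Q^{\mu'})(s,a)=\gamma\,\mathbb E_{s'}[A^{\mu'}(s',\pi)]$. Substituting the flow equation $d^\mu=(1-\gamma)\rho_0+\gamma\,\mathbb E_{(s,a)\sim d^\mu}[p(\cdot\mid s,a)]$ into (1) gives

$$L(\mu,\mu';\pi)=\mathbb E_{s\sim\rho_0}\big[Q^{\mu'}(s,\pi)\big]+H\,\mathbb E_{(s,a)\sim d^\mu}\big[(T^\pi Q^{\mu'}-Q^{\mu'})(s,a)\big].$$

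We may take the given space to be spanned by the functions $Q^\mu$ and $T^\pi Q^\mu$, so it has a bounded basis. The right-hand side depends on $\mu$ affinely through the expectations of this basis under $d^\mu$. It depends on $\mu'$ affinely through the coordinates of $Q^{\mu'}$. Each family therefore spans at most $\ell+1$ dimensions.

(b) Apply (a) to the span of $r,\phi_1,\dots,\phi_\ell$.

(c) Truncate the series defining $d^\mu$ after time $T$. This changes $x_\mu$ by at most $H\gamma^T$, and the result is a polynomial of degree at most $T$ in the $\ell$ free mixture coefficients of $\mu$.

For $y_\mu$, keep only the first $T$ rewards in $J(\mu)$, $Q^\mu$, and $V^\mu$. Each decreases by an amount in $[0,\gamma^T]$, so $y_\mu$ changes by at most $2H\gamma^T\le\lambda$. The result is again a polynomial of degree at most $T$. In both cases, the $\binom{T+\ell}{\ell}$ coefficient functions span the required space. ∎

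### A.2 Proof of Lemma 4

Write $\mu_1,\mu_2,\dots$ for the sequence, and let $\lambda=\eta/(6m)$ and $\kappa=\eta/(8H\sqrt m)$. Choose $\tilde x_k$ in the approximating space with $\|\tilde x_k-x_{\mu_k}\|_\infty\le\lambda$. Then $\|\tilde x_k\|_\infty\le3H$.

By John's theorem, this space has a Euclidean norm satisfying $\|x\|_\infty\le|x|\le\sqrt D\,\|x\|_\infty$. In orthonormal coordinates, padded with zeros if necessary, define

$$z_k=(1,\tilde x_k)\in\mathbb R^{D+1},\qquad\Sigma_k=\kappa^2I+\sum_{i<k}z_iz_i^\top.$$

Call $k$ *new* if $z_k^\top\Sigma_k^{-1}z_k>1$. The index $k=1$ is new. Since $\det\Sigma_{k+1}=(1+z_k^\top\Sigma_k^{-1}z_k)\det\Sigma_k$, every new index at least doubles the determinant. We also have $|z_k|^2\le10DH^2$, so the arithmetic–geometric mean inequality bounds the final determinant by

$$\big(1+10mH^2/\kappa^2\big)^{D+1}\det\Sigma_1.$$

Hence there are at most $(D+1)\log_2(1+640m^2H^4/\eta^2)$ new indices.

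Suppose that $k$ is not new. Set $a_i=z_i^\top\Sigma_k^{-1}z_k$ for $i<k$, and $e=\kappa^2\Sigma_k^{-1}z_k$. Then

$$z_k=\sum_{i<k}a_iz_i+e,\qquad\|a\|_2^2+|e|^2/\kappa^2=z_k^\top\Sigma_k^{-1}z_k\le1.$$

The first coordinate shows that $|1-\sum_ia_i|\le\kappa$. Adding $1-\sum_ia_i$ to $a_1$ gives a vector $\nu\in\mathcal W$ with

$$\Big\|x_{\mu_k}-\sum_{i<k}\nu_ix_{\mu_i}\Big\|_\infty\le\kappa+3H\kappa+\lambda(1+2\sqrt m)\le\frac{\eta}{\sqrt m}.$$

Evaluate this at $(\mu_j,\mu_k)$ for each $j<k$. By Lemma 1, $x_{\mu_k}(\mu_j,\mu_k)=J(\mu_k)$, so $\|L(\mu_k)^\top\nu-J(\mu_k)\mathbf 1\|_2\le\eta$.

The same argument for the functions $y_\mu$ produces $\omega$, with the same bound on the number of exceptional indices. By (3), the two exceptional sets together contain fewer than $m-D$ indices. ∎

### A.3 Proof of Theorem 2

We first show that the stored data remain accurate under adaptive reuse. We use Freedman's inequality [6]: a martingale started at zero, with increments at most $R$ and total conditional variance at most $V$, ever reaches $x>0$ with probability at most $\exp(-x^2/(2V+2Rx/3))$.

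**Lemma 5.** *With probability at least $1-\delta/3$, every buffer formed by Algorithm 1 satisfies $\|\widehat L(\pi)-L(\pi)\|_{\mathrm{op}}\le\eta$ for all $\pi\in\Pi$.*

*Proof.* Fix $\pi\in\Pi$ and unit vectors $u,v\in\mathbb R^m$. Pad all matrices with zeros to size $m\times m$.

The ratio in (4) has absolute value at most $C$ and expected absolute value at most $2$. Its second moment is therefore at most $2C$. It follows that a sample $X$ of (4) satisfies $|X|\le2CH$ and $\mathbb E[X^2]\le6CH^2$.

Reveal the samples in the order in which they are collected. A sample for entry $(i,j)$ contributes $u_iv_j(X-L_{ij}(\pi))/n$ to $u^\top(\widehat L(\pi)-L(\pi))v$. The policies $\mu_i,\mu_j$ are chosen before that sample is drawn, so these contributions are martingale differences. They are bounded by $4CH/n$ and have total conditional variance at most $6CH^2/n$. Their sum ever reaches $\eta/4$ with probability at most

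$$\exp\!\big(-n\eta^2/(208\,CH^2)\big).$$

Take a union bound over the $\mathcal N$ net policies, and over $u,v$ in a $1/4$-net of the unit sphere of size at most $9^m$. The total failure probability is at most $\delta/3$. The operator norm is at most twice the maximum of the bilinear form over this net, so it is at most $\eta/2$ for all net policies.

Moving from any $\pi$ to its nearest net policy changes each entry of $L$ and of $\widehat L$ by at most $\eta/(4m)$. This adds at most $\eta/2$ to the operator norm. ∎

*Proof of Theorem 2.* By Hoeffding's inequality, with probability at least $1-\delta/3$, every audit estimates $J(\pi_k)$ to within $t_k/4$. Let $\mathcal E$ be the intersection of this event with the event of Lemma 5. Let $e_k=|\widehat J(\pi_k)-J(\pi_k)|$ be the error in Step 1.

*Size of the buffer.* On $\mathcal E$, Lemma 2 and the solver tolerance show that an $\eta$-spanned policy has error at most $8\eta=\epsilon/8$. A policy stored in Step 3 has $e_k>t_k/4\ge\epsilon/8$, so it was not $\eta$-spanned. By Lemma 4, fewer than $m-D$ policies are added to the seeds. The buffer therefore never becomes full.

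*Number of large errors.* Let $I_k=\mathbf 1\{e_k>t_k\}$. If $I_k=1$, then $t_k<1$ and an audit takes place. On $\mathcal E$, its discrepancy exceeds $3t_k/4$, so $\pi_k$ is stored. Hence $\sum_kI_k\le m$ on $\mathcal E$.

Let $q_k$ be the probability that $I_k=1$, conditional on everything before Step 2. Since the conditional expectation of $\exp(-I_k)$ is at most $\exp(-q_k/2)$, we have

$$\mathbb E\Big[\exp\Big(\sum_k(q_k/2-I_k)\Big)\Big]\le1.$$

By Markov's inequality, with probability at least $1-\delta$, the event $\mathcal E$ holds and

$$\sum_kq_k\le2\big(m+\log(3/\delta)\big).\tag{6}$$

*Reported errors.* If $\pi_k$ is stored, it becomes $0$-spanned, and its reported error is at most $\epsilon/8$. Otherwise, the reported error is $e_k\le t_k$. This proves the claim for flagged queries.

Suppose that an unflagged query is not stored and has $e_k>\epsilon/2$. Then $e_k\le\tau_kU_k\le\tau_k$, so $q_k=e_k/\tau_k$. In all cases, the reported error is at most $\epsilon/2+\tau_kq_k$. Since $\tau_k$ is increasing, (6) gives

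$$\sum_{i\le k}|\widehat J_i-J(\pi_i)|\le\frac{\epsilon k}{2}+2\tau_k\big(m+\log(3/\delta)\big)=\epsilon k.$$

*Number of rollouts.* The buffer uses at most $2m^2n$ rollouts, which is the stated bound. For an unflagged query,

$$\mathbb E\big[t_k^{-2}\mathbf 1\{t_k<1\}\big]\le\frac{\epsilon}{2\tau_k}\cdot\frac4{\epsilon^2}+\frac1{\tau_k}\int_{\epsilon/2}^\infty\frac{\mathrm dt}{t^2}=\frac4{\epsilon\tau_k}.$$

The sum over $k\le K$ is at most $16(m+\log(3/\delta))(1+\log K)/\epsilon^2$. These audits therefore use $\tilde O(D/\epsilon^2)$ rollouts in expectation. Each flagged audit uses $\tilde O(\epsilon^{-2})$. ∎

### A.4 Proof of Theorem 3

**Smoothness.** Let $Z_t=\sum_{i=0}^t\nabla\log\pi_\theta(a_i\mid s_i)$, and let $r_t$ be the reward at time $t$. Differentiating twice gives

$$\nabla^2J(\theta)=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb E\Big[r_t\Big(Z_tZ_t^\top+\sum_{i=0}^t\nabla^2\log\pi_\theta(a_i\mid s_i)\Big)\Big].$$

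The increments of $Z_t$ are martingale differences, so $\mathbb E\langle u,Z_t\rangle^2\le t+1$ for every unit vector $u$. Therefore,

$$\|\nabla^2J(\theta)\|_{\mathrm{op}}\le2(1-\gamma)\sum_{t\ge0}\gamma^t(t+1)=2H.\tag{7}$$

**Parameters.** Set

$$T=\Big\lfloor\frac{256HP}{\epsilon^2}\Big\rfloor+1,\qquad b=\Big\lceil6\log\frac{3T}{\delta}\Big\rceil,\qquad B=\sqrt{2\log\frac{192HbT}{\epsilon\delta}},\qquad\alpha=\frac{\epsilon}{16HP}.$$

Let $q$ be the least positive integer with $24Bq^2\sqrt H\,4^{-q}\le\epsilon/32$, and set

$$h=\frac1{2q\sqrt H},\qquad\Gamma=\frac{2B}{h},\qquad\epsilon'=\frac{\epsilon}{64\,qb\,\Gamma}.$$

The quantities $b,B,q$ are at most logarithmic, so $1/\epsilon'=\tilde O(\sqrt H/\epsilon)$.

**Probing policies.** For $v\in\{-1,1\}^P$, let $\sigma(s,a)=\langle v,\nabla\log\pi_\theta(a\mid s)\rangle$, and let $\sigma_B$ be $\sigma$ clipped to $[-B,B]$. Define

$$\bar\sigma(s,a)=\frac{\sigma_B(s,a)-\sigma_B(s,\pi_\theta)}{2B},\qquad\pi_{\theta,v,z}=\pi_\theta\,(1+z\bar\sigma).$$

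We have $|\bar\sigma|\le1$ and $\bar\sigma(s,\pi_\theta)=0$. Thus, for real $|z|\le1$, $\pi_{\theta,v,z}$ is a policy bounded by $2C\beta$. Its return is

$$\varphi(z)=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb E_{\pi_\theta}\Big[r_t\prod_{i=0}^t\big(1+z\bar\sigma(s_i,a_i)\big)\Big].$$

For complex $z$, each factor has conditional second absolute moment at most $1+|z|^2$. By Cauchy–Schwarz, the expectation has modulus at most $(1+|z|^2)^{(t+1)/2}$. On the disc $|z|\le H^{-1/2}$, we have $\gamma\sqrt{1+|z|^2}\le1-1/(2H)$. The series therefore converges uniformly on this disc, with $|\varphi|\le3$. By Cauchy's estimates, its Taylor polynomial of degree $2q$ has error at most $3\cdot4^{-q}$ for $|z|\le qh$.

The central difference formula

$$f'(0)=\frac1h\sum_{j=1}^qw_j\big(f(jh)-f(-jh)\big),\qquad w_j=\frac{(-1)^{j+1}(q!)^2}{j\,(q-j)!\,(q+j)!},$$

is exact for polynomials of degree at most $2q$, and $|w_j|\le1$. Given estimates $\widehat\varphi(\pm jh)$ whose absolute errors sum to $E$, define

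$$\widehat g_v=\Gamma\sum_{j=1}^qw_j\big(\widehat\varphi(jh)-\widehat\varphi(-jh)\big).$$

Then $|\widehat g_v-2B\varphi'(0)|\le\Gamma E+6q\Gamma4^{-q}\le\Gamma E+\epsilon/32$.

The policy gradient theorem gives

$$\langle\nabla J(\theta),v\rangle=H\,\mathbb E_{d^{\pi_\theta}}[\sigma A^{\pi_\theta}],\qquad2B\varphi'(0)=H\,\mathbb E_{d^{\pi_\theta}}[\sigma_BA^{\pi_\theta}].$$

For uniformly random $v$ and fixed $(s,a)$, Hoeffding's inequality gives $\mathbb P(|\sigma(s,a)|>x)\le2e^{-x^2/2}$. The expected absolute difference between these two quantities is therefore at most $2He^{-B^2/2}$. By Markov's inequality, except with probability $\delta/(3bT)$ over $v$,

$$|\widehat g_v-\langle\nabla J(\theta),v\rangle|\le\Gamma E+\epsilon/16.\tag{8}$$

**The algorithm.** Run one copy of Algorithm 1 with seed $\pi_{\theta_0}$, accuracy $\epsilon'$, failure probability $\delta/3$, ratio bound $2C$, and $K=4qbT$. For $k=0,\dots,T-1$, do the following:

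1. Draw $b$ independent uniform directions $v$. Compute each $\widehat g_v$ by querying the policies $\pi_{\theta_k,v,\pm jh}$ for $j=1,\dots,q$.
2. If $\max_v|\widehat g_v|<\epsilon/4$, repeat these queries with flags and recompute the estimates. If the maximum is still below $\epsilon/4$, stop and return $\theta_k$.
3. Take a direction $v$ attaining the maximum, and set $\theta_{k+1}=\theta_k+\alpha\operatorname{sign}(\widehat g_v)\,v$.

For fixed $g$, we have $\mathbb E\langle g,v\rangle^4\le3\|g\|_2^4$. The Paley–Zygmund inequality then gives $\mathbb P(|\langle g,v\rangle|\ge\|g\|_2/2)\ge3/16$. By a union bound, with probability at least $1-\delta$, the conclusions of Theorem 2 hold, (8) holds for every direction drawn, and every iteration has

$$\max_v|\langle\nabla J(\theta_k),v\rangle|\ge\tfrac12\|\nabla J(\theta_k)\|_2.\tag{9}$$

We prove improvement and stationarity on this event.

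**Improvement.** Let $E_k$ be the total error of the answers in iteration $k$. If this iteration makes an update, then (7) and (8) give

$$J(\theta_{k+1})-J(\theta_k)\ge\alpha\Big(\frac\epsilon4-\frac\epsilon{16}-\Gamma E_k\Big)-H\alpha^2P=\alpha\Big(\frac\epsilon8-\Gamma E_k\Big).$$

The first $k$ iterations make at most $4qbk$ queries. By Theorem 2, $\Gamma\sum_{i<k}E_i\le4qbk\,\Gamma\epsilon'=k\epsilon/16$. Therefore,

$$J(\theta_k)-J(\theta_0)\ge\frac{k\alpha\epsilon}{16}=\frac{k\epsilon^2}{256HP}.$$

Since $J\in[0,1]$, the algorithm cannot make $T$ updates. It must stop in Step 2.

**Stationarity.** The final estimates use flagged queries, so each has $\Gamma E\le\Gamma q\epsilon'\le\epsilon/64$. By (8), all $b$ directional derivatives have absolute value below $\epsilon/4+\epsilon/16+\epsilon/64<\epsilon/2$. By (9), $\|\nabla J(\theta_k)\|_2\le\epsilon$.

**Cost.** If the buffer does not grow during an iteration, the flagged queries repeat the earlier answers and the algorithm stops. Hence at most $m+1$ iterations use flags, at a total cost of $\tilde O(D/\epsilon'^2)$ rollouts.

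All queries belong to the class of policies $\pi_{\theta,v,jh}$ with $\|\theta-\theta_0\|_2\le T\alpha\sqrt P$, $v\in\{-1,1\}^P$, and integer $|j|\le q$. This class inherits the rank bound. By (5), the ratio $\pi_{\theta,v,jh}/\beta$ is $O(C\sqrt P)$-Lipschitz in $\theta$, so $\log\mathcal N=\tilde O(P)$. Theorem 2 with accuracy $\epsilon'$ gives the stated number of rollouts.

Finally, there are polynomially many queries. Each requires at most two passes over the stored samples and two convex programs in at most $m$ variables. ∎

### A.5 Proof of Theorem 4

Run Algorithm 1 with $K=m+1$. In each round, submit a flagged query that maximizes $\widehat J$ over $\Pi$ to within $\epsilon/4$. Return the first query $\widehat\pi$ that is not stored. Such a query exists because the buffer holds at most $m$ policies.

Work on the event in the proof of Theorem 2, and extend $\nu$ by zeros to the final buffer. Every $\omega\in\mathcal W$ has $\|\omega\|_1\le2\sqrt m$. Theorem 1, Lemma 5, and the solver tolerance therefore give

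$$\widehat J(\pi)\ge J(\pi)-6\eta-2H\sqrt m\,\Big\|d^\pi-\sum_i\nu_id^{\mu_i}\Big\|_1.$$

Since the last query is flagged, $J(\widehat\pi)\ge\widehat J(\widehat\pi)-\epsilon/2\ge\widehat J(\pi)-3\epsilon/4$. The result follows from $6\eta\le\epsilon/4$. ∎

### A.6 Proof of Theorem 5

Let $\gamma=1/2$. The states are an initial state, states $1,\dots,\ell$, and absorbing states *win* and *lose*. The reward is one at *win* and zero elsewhere. In the initial state, action $i$ leads to state $i$. In state $i$, action $1$ leads to *win*, and all other actions lead to *lose*.

For $G\subseteq\{1,\dots,\ell\}$ of size $\ell/16$, let $\pi_G$ choose its first action uniformly from $G$. In state $i$, it takes action $1$ if $i\in G$ and action $2$ otherwise. In the absorbing states, it takes action $1$. Then $J(\pi_G)=1/4$. We obtain $C=16$ by taking $\beta$ uniform in the initial state and uniform on $\{1,2\}$ elsewhere.

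Write $o(G,G')=16|G\cap G'|/\ell$. For fixed $G$ and uniformly random $G'$, this overlap has mean $1/16$. Hoeffding's inequality for sampling without replacement gives

$$\mathbb P\big(o(G,G')>1/4\big)\le\exp\!\big(-2(3/16)^2\ell/16\big)\le e^{-\ell/256}.$$

A maximal family with pairwise overlaps at most $1/4$ therefore has at least $e^{\ell/256}$ members. Let $\Pi$ consist of the corresponding policies. If $G$ differs from both $G_i$ and $G_j$, then (1) gives

$$L(\pi_{G_i},\pi_{G_j};\pi_G)=\tfrac14\big(o(G,G_j)+o(G_i,G)-o(G_i,G_j)\big)\le\tfrac18.$$

The same bound holds for every convex combination of these entries. ∎

### A.7 Proof of Theorem 6

(a) Let $\gamma=1-1/(2h+2)$. The agent starts at the root of a binary tree of depth $2h$. From leaf $w\in\{0,1\}^{2h}$, it moves to an absorbing state with reward one with probability $f(w)$, and to an absorbing state with reward zero otherwise. All other rewards are zero.

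Let $\Pi$ consist of the $4^h$ fixed action sequences. Then $J(w)=c_0f(w)$, where $c_0=\gamma^{2h+1}\ge1/3$. Identifying policies with their action sequences, we have

$$L(\mu,\mu';\pi)=c_0f(\mu')+c_0\sum_{t=0}^{2h-1}\Big[f(\mu_{\le t},\pi_{t+1},\mu'_{>t+1})-f(\mu_{\le t},\mu'_{>t})\Big].$$

The matrix of values of $f$, indexed by prefixes of length $t$ and the remaining suffixes, has rank at most $\min\{2^t,2^{2h-t}\}$. Each term in the sum depends on $\mu$ through a row of one such matrix, and on $\mu'$ through a column of one such matrix. For either family, each split position occurs at most twice. The rank is therefore at most

$$1+2\sum_{t=0}^{2h}\min\{2^t,2^{2h-t}\}\le6\cdot2^h.$$

Now let $f(w)=1/2+24\epsilon\,\xi_w$ for independent uniform signs $\xi_w$. Estimate $\xi_w$ by comparing the answer for $w$ with $c_0/2$. A wrong sign implies an error of at least $8\epsilon$. An algorithm that succeeds with probability $7/8$ therefore gets at most a quarter of the signs wrong in expectation.

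Suppose that it uses at most $N$ expected rollouts on every instance. Each rollout visits at most one leaf. By the chain rule, flipping $\xi_w$ gives a Kullback–Leibler divergence between observation laws of at most $O(\epsilon^2)$ times the expected number of visits to $w$. The two-point testing bound, Pinsker's inequality, and Jensen's inequality show that the expected fraction of wrong signs is at least

$$\tfrac12\Big(1-O\big(\sqrt{\epsilon^2N/4^h}\big)\Big).$$

Hence $N=\Omega(4^h/\epsilon^2)=\Omega(D^2/\epsilon^2)$.

(b) Take one state and action probabilities

$$\pi_\theta=\tfrac1{16}\big(4+\cos\theta,\ 4+\sin\theta,\ 4-\cos\theta,\ 4-\sin\theta\big),$$

which satisfy (5). The rank is at most $3$ by Lemma 3(b). Rewards are Bernoulli with mean $1/2$, except that one of the first two actions has mean $1/2+32\epsilon$.

In the two instances, $|J'(\theta)|$ equals $2\epsilon|\sin\theta|$ and $2\epsilon|\cos\theta|$, respectively. No parameter is $\epsilon$-stationary for both, so a successful algorithm must distinguish them. Each transition contributes $O(\epsilon^2)$ to the Kullback–Leibler divergence, so this requires $\Omega(\epsilon^{-2})$ transitions in expectation. ∎
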